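\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\mathrm{d}}

\begin{document}

\title{\bfseries Norm dependence of the Gaussian approximation rate for\\ edge counts in high-dimensional random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Join two points of a stationary Poisson process in a $d$-dimensional normed space if their distance is at most $\delta$, and count the edges with midpoint in the unit ball. For the Euclidean norm and $\delta=1/d$, Grygierek and Th\"ale proved a Wasserstein bound in the central limit theorem with a dimension-free constant. We show that, for small $\delta$ and a large expected number of edges, their rate is the exact rate for all norms and intensities if and only if $\delta=O(1/d)$. Beyond this scale we exhibit norms for which, at high intensity, the true rate is slower by a factor exponential in $\delta d$, and others for which it is faster by such a factor. For $\ell_p$-norms with dimension-dependent $p$ and $\delta\to0$, we determine when their bound remains valid, except in the critical case $p\delta^2\to48\log(9/8)$. If $1\ll p\ll d$ and $\delta$ increases, the bound first holds, then fails, and then holds again.
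\end{abstract}

\section{Introduction and main results}

Let $K\subset\RR^d$ be the unit ball of a norm, that is, an origin-symmetric convex body, and let $\eta$ be a stationary Poisson point process in $\RR^d$ with intensity $\lambda\in(0,\infty)$. The random geometric graph with distance parameter $\delta>0$ has vertex set $\eta$, and distinct vertices $x,y$ are adjacent if $x-y\in\delta K$. The theory of such graphs in fixed dimension is developed in \cite{Penrose}. Our object of study is the edge count
\[
\cE(\lambda,\delta,K):=\frac12\sum_{\substack{x,y\in\eta\\x\neq y}}{\bf 1}\Big\{x-y\in\delta K,\ \frac{x+y}{2}\in K\Big\}.
\]
Writing $V_d$ for volume, put
\[
N:=\lambda V_d(K),\qquad D:=N\delta^d,\qquad r:=N^{-1/2}\max\{1,D^{-1/2}\}.
\]
Thus $N$ is the mean number of points in $K$, $D$ is the mean degree of the graph, and $\EE[\cE]=ND/2$. With $Z$ a standard Gaussian random variable and $d_W$ the Wasserstein distance, let
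\[
\Delta(\lambda,\delta,K):=d_W\bigg(\frac{\cE-\EE[\cE]}{\sqrt{\Var[\cE]}},Z\bigg).
\]

For the Euclidean ball, $\delta=1/d$ and $ND\to\infty$, Grygierek and Th\"ale \cite{GT} showed that
\begin{equation}\label{eq:GT}
\Delta(\lambda,\delta,K)\leq C\,r
\end{equation}
for all large $d$, with an absolute constant $C$. They choose $\delta=1/d$ to keep the factors $(1\pm\delta/2)^d$ bounded away from zero and infinity \cite[Remark 8]{GT}. These factors come from the triangle inequality alone, so the argument is not tied to the Euclidean norm. We ask whether the restriction to the scale $1/d$ belongs to the argument or to the problem. Our first theorem shows that, over the class of all norms, it belongs to the problem. We write $\BB_p^d$ for the unit ball of the $\ell_p$-norm on $\RR^d$.

\begin{theorem}\label{thm:norms}
There are absolute constants $c,C\in(0,\infty)$ and $\delta_0\in(0,1)$ such that the following holds for all $d\in\NN$ and $\delta\in(0,\delta_0]$.
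\begin{itemize}
\item[(a)] For every origin-symmetric convex body $K\subset\RR^d$ and every intensity with $ND\geq C$,
\[
c\,e^{-\delta d/2}\,r\leq\Delta(\lambda,\delta,K)\leq C\,e^{\delta d/2}\,r.
\]
\item[(b)] Define
\[
K_+:=\BB^d_{1/\delta},\qquad K_-:=\Big\{x\in[-1,1]^d:\ \sum_{i=1}^d\Big(|x_i|-1+\frac\delta2\Big)_+\leq\frac{\delta^2d}{10}\Big\}.
\]
For each of these bodies and every intensity with $D\geq e^{\delta d}$,
\[
\Delta(\lambda,\delta,K_+)\geq c\,e^{c\delta d}\,r,\qquad\qquad\Delta(\lambda,\delta,K_-)\leq C\,e^{-c\delta d}\,r.
\]
\end{itemize}
\end{theorem}

For a sequence $\delta_d\leq\delta_0$, the bound \eqref{eq:GT} therefore holds uniformly over all norms and all intensities with $ND\geq C$ if and only if $\delta_d=O(1/d)$. The same condition is necessary and sufficient for the reverse bound $\Delta\geq c\,r$.

An individual norm may tolerate larger distance parameters. To quantify this, let
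\[
\cC(\delta,K):=\sup_{\lambda>0}\frac{\Delta(\lambda,\delta,K)}{r}
\]
be the best constant in \eqref{eq:GT}. Its behaviour for $\ell_p$-balls is described by
\[
\alpha_p:=\frac{p^2\,\Gamma(2-1/p)\,\Gamma(3/p)}{\Gamma(1/p)^2},\qquad
G(\tau):=\frac12\,\EE\log\bigg[\frac98\bigg(1-\frac{1}{3+2\sum_{i<j}\cosh(\tau(U_i-U_j))}\bigg)\bigg],
\]
where $U_1,U_2,U_3$ are independent and uniform on $[-1,1]$. The ratio $\alpha_p/p$ is bounded away from zero and infinity on $[1,\infty)$. The function $G$ is continuous and strictly increasing on $[0,\infty)$, with $G(0)=0$ and $G(\infty)=\frac12\log\frac98$.

\begin{theorem}\label{thm:lp}
Let $p=p_d\in[1,\infty)$ and let $\delta=\delta_d\to0$, as $d\to\infty$. Put
\[
\Theta:=d\min\{p\delta^2,1/p\}\qquad\text{and}\qquad\kappa_*:=48\log(9/8)=5.65\ldots
\]
\begin{itemize}
\item[(a)] If $\Theta$ is bounded, or if $\liminf p\delta^2>\kappa_*$, then $\cC(\delta,\BB_p^d)$ is bounded.
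\item[(b)] If $\Theta\to\infty$ and $\limsup p\delta^2<\kappa_*$, then $\log\cC(\delta,\BB^d_p)$ is of exact order $\Theta$. Moreover,
\[
\log\cC(\delta,\BB_p^d)\sim
\begin{cases}
\dfrac{\alpha_p\,d\delta^2}{96}&\text{if }p\delta\to0,\\[3mm]
\dfrac dp\,G\Big(\dfrac{p\delta}2\Big)-\dfrac{d\delta^2}{96}&\text{if }\liminf p\delta>0.
\end{cases}
\]
\end{itemize}
For the cube, $\cC(\delta,\BB_\infty^d)\leq27$ for all $d\in\NN$ and all $\delta\in(0,2]$.
\end{theorem}

We spell out three consequences, always for $\delta\to0$. For fixed $p$, including the Euclidean case, \eqref{eq:GT} holds for all intensities exactly when $\delta=O(d^{-1/2})$. If $p$ is at least of order $d$, it always holds. If $1\ll p\ll d$, there are two transitions: the bound holds up to the scale $(dp)^{-1/2}$, then fails, and is restored at $\delta=(1+o(1))\sqrt{\kappa_*/p}$. We do not treat the critical case $p\delta^2\to\kappa_*$, nor do we determine the best constants in the exponents of Theorem \ref{thm:norms}. All these effects concern the rate only. The central limit theorem itself holds in every norm once $\delta^d\to0$ and $ND\to\infty$, see Remark \ref{rem:var}.

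The scale $1/d$ recurs in the work that followed \cite{GT}. Grygierek takes $\delta=1/d$ for Poisson approximation in \cite{G1}, and assumes $\delta d\to0$ for simplex counts in the $\ell_\infty$-norm in \cite{G2}, noting in Remark 4.2 there that bounded $\delta d$ suffices for his Gaussian rates. Bonnet, Hirsch, Rosen and Willhalm \cite{BHRW} study sparse $\ell_\infty$-graphs on a high-dimensional torus, which has no boundary. Lower bounds on the Wasserstein rate for Euclidean edge counts in fixed dimension are due to Azmoodeh and Peccati \cite{AP}.

The probabilistic part of our proof uses known techniques, namely the local form of Stein's method of Barbour, Karo\'nski and Ruci\'nski \cite{BKR}, a differential equation for the characteristic function in the manner of Tikhomirov \cite{Tikhomirov}, and the sine as a test function, as in \cite{AP}. It reduces the problem to a comparison of the mean volumes of the intersections of two and of three random translates of $K$. The main work lies in this comparison. For the cube the leading terms cancel exactly, and the bodies $K_+$ and $K_-$ upset the cancellation in opposite directions. For $\ell_p$-balls we pass to independent coordinates by a variant of the representation of Schechtman and Zinn \cite{SZ}. That representation was recently used in \cite{AMP} to study the distance between two random points of $\BB_p^d$ for fixed $p$.

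\medbreak

Section \ref{sec:prelim} collects notation and tools. Section \ref{sec:U} gives upper and lower normal approximation bounds for second-order $U$-statistics with indicator kernels. The volume estimates and the proofs of both theorems are in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change from line to line, and the constants implicit in $O(\cdot)$ in the proofs are absolute. We put $t_+:=\max\{t,0\}$, $Q:=[-1,1]^d$ and, throughout,
\[
\eps:=\delta/2.
\]
The intensity measure of $\eta$ is $\Lambda:=\lambda V_d$. The distance $d_W(W,Z)$ is the supremum of $|\EE[u(W)]-\EE[u(Z)]|$ over all $1$-Lipschitz functions $u:\RR\to\RR$.

\subsection{Mecke's formula and Stein's bound}

Mecke's formula \cite[Theorem 4.4]{LP} states that
\[
\EE\sum_{(x_1,\ldots,x_m)\in\eta^m_{\neq}}u(x_1,\ldots,x_m;\eta)=\int\EE[u(x_1,\ldots,x_m;\eta\cup\{x_1,\ldots,x_m\})]\,\Lambda^m(\dint(x_1,\ldots,x_m)),
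\]
where the sum runs over tuples of distinct points and $u$ is non-negative or absolutely integrable. Stein's method \cite[Lemma 2.4]{CGS} gives, for every integrable random variable $W$,
\begin{equation}\label{eq:Stein}
d_W(W,Z)\leq\sup_f\big|\EE[Wf(W)-f'(W)]\big|,
\end{equation}
where $f$ ranges over the functions with $|f'|\leq1$ and $2$-Lipschitz derivative.

\subsection{Log-concavity, correlation and $\ell_p$-balls}

By Pr\'ekopa's theorem \cite{Prekopa}, convolutions of integrable log-concave functions are log-concave. An even log-concave function is non-increasing along rays from the origin. Harris' inequality \cite{Harris} says that two bounded, coordinatewise non-increasing functions of independent real random variables have non-negative covariance.

For $p\in[1,\infty)$ let $\varphi_p(x):=c_p^{-1}e^{-|x|^p}$, where $c_p:=2\Gamma(1+1/p)\in[1,2]$. A random variable $S$ with this density satisfies $\EE|S|^s=\Gamma((s+1)/p)/\Gamma(1/p)$ for $s\geq0$. In particular, its moments of any fixed order are bounded uniformly in $p$.

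Let $Y$ be uniform on $\BB_p^d$, and let $R>0$ be independent of $Y$, with $R^p$ gamma distributed with shape $1+d/p$ and scale $1$. Since $c_p^d=\Gamma(1+d/p)V_d(\BB_p^d)$, the vector $RY$ has density
\begin{equation}\label{eq:rep}
\frac{\EE[R^{-d}{\bf 1}\{R\geq\|x\|_p\}]}{V_d(\BB_p^d)}=c_p^{-d}e^{-\|x\|_p^p}=\prod_{i=1}^d\varphi_p(x_i).
\end{equation}

\section{A two-sided bound for second-order $U$-statistics}\label{sec:U}

Let $h:\RR^d\times\RR^d\to\{0,1\}$ be symmetric and measurable, with bounded support, and not almost everywhere zero. Define
\[
F:=\frac12\sum_{(x,y)\in\eta^2_{\neq}}h(x,y),\qquad A(x):=\int h(x,y)\,\Lambda(\dint y),\qquad a_k:=\int A^k\,\dint\Lambda.
\]
In this section $D$ is any upper bound for $A$. We put
\[
\sigma^2:=\Var[F],\qquad W:=\frac{F-\EE[F]}{\sigma},\qquad\beta:=\frac{a_1+a_3}{\sigma^3},\qquad\vartheta:=\frac{1+D}\sigma.
\]

\begin{proposition}\label{prop:U}
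One has $\sigma^2=a_1/2+a_2$ and $d_W(W,Z)\leq7\beta\leq14\vartheta$. There are absolute constants $c,\vartheta_0>0$ such that $d_W(W,Z)\geq c\beta$ whenever $\vartheta\leq\vartheta_0$.
\end{proposition}

\begin{proof}
Let $\nu(\dint(x,y)):=h(x,y)\Lambda(\dint x)\Lambda(\dint y)$. Adding a point $x$ increases $F$ by $\xi_x:=\sum_{z\in\eta}h(x,z)$, a Poisson variable with mean $A(x)$. Adding two points $x,y$ with $h(x,y)=1$ increases $F$ by $\zeta=\zeta_{x,y}:=1+\xi_x+\xi_y$. For $f$ of at most linear growth, Mecke's formula thus gives
\begin{align}
\EE[Wf(W)]&=\frac1{2\sigma}\int\EE[f(W+\zeta/\sigma)-f(W)]\,\dint\nu,\label{eq:M1}\\
\EE[\xi_xf(W)]&=\int h(x,z)\,\EE[f(W+\xi_z/\sigma)]\,\Lambda(\dint z).\label{eq:M2}
\end{align}
Taking $f(w)=w$ in \eqref{eq:M1} yields $\sigma^2=\frac12\int\EE[\zeta]\,\dint\nu=a_1/2+a_2$. Since $a_3\leq Da_2$, it follows that $\beta\leq2\vartheta$.

Put $b:=\int A(x)A(y)\,\dint\nu$ and $q:=\int\EE[\zeta^2]\,\dint\nu$. We have $2A(x)A(y)\leq A(x)^2+A(y)^2$, $2a_2\leq a_1+a_3$ and
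\[
1+A(x)^2+A(y)^2\leq\EE[\zeta^2]\leq3\big(1+A(x)+A(x)^2+A(y)+A(y)^2\big).
\]
Hence
\begin{equation}\label{eq:bq}
0\leq b\leq a_3,\qquad a_1+a_3\leq q\leq9(a_1+a_3).
\end{equation}

Let $f$ be as in \eqref{eq:Stein}. By \eqref{eq:M1} and Taylor's formula, $\EE[Wf(W)]$ differs from $\frac1{2\sigma^2}\int\EE[\zeta f'(W)]\,\dint\nu$ by at most $q/(2\sigma^3)$. By \eqref{eq:M2},
\[
\big|\EE[\xi_xf'(W)]-A(x)\EE[f'(W)]\big|\leq\frac2\sigma\int h(x,z)A(z)\,\Lambda(\dint z).
\]
Together these give $|\EE[Wf(W)-f'(W)]|\leq(q/2+2b)/\sigma^3\leq7\beta$, which is the upper bound.

For the lower bound let $t\in[0,1]$, $\theta:=t/\sigma$ and $\psi=\psi(t):=\EE[e^{itW}]$. If $T=\xi_z$ or $T=\zeta^2$, then
\begin{equation}\label{eq:decouple}
\big|\EE[e^{itW}T]-\psi\,\EE[T]\big|\leq2\vartheta\,\EE[T].
\end{equation}
Indeed, $T$ is the sum of a non-negative constant and of $U$-statistics of order at most two with non-negative kernels. Apply Mecke's formula to each of them. Adding one or two points increases $F$ by an amount of mean at most $1+2D$, and so changes $\EE[e^{itW}]$ by at most $2\vartheta$.

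Furthermore, $\EE[\xi_z^2]\leq(1+D)A(z)$ and $\EE[\zeta^3]\leq C(1+A(x)^3+A(y)^3)\leq C(1+D)\EE[\zeta^2]$. Taylor's formula, \eqref{eq:decouple} and \eqref{eq:M2} therefore yield
\begin{align*}
\EE[e^{itW}(e^{i\theta\zeta}-1)]&=i\theta\,\EE[e^{itW}\zeta]-\frac{\theta^2}2\,(\psi+O(\vartheta))\,\EE[\zeta^2],\\
\EE[e^{itW}\xi_x]&=A(x)\psi+i\theta\,(\psi+O(\vartheta))\int h(x,z)A(z)\,\Lambda(\dint z).
\end{align*}
Inserting both into \eqref{eq:M1} with $f(w)=ie^{itw}$, we obtain
\[
\psi'(t)=-(t+i\gamma t^2)\psi(t)+O(\vartheta\beta),\qquad\gamma:=\frac{b+q/4}{\sigma^3}.
\]
Multiplication by $\exp(t^2/2+i\gamma t^3/3)$ and integration give $\psi(1)=e^{-1/2-i\gamma/3}+O(\vartheta\beta)$. By \eqref{eq:bq}, $\beta/4\leq\gamma\leq4\beta\leq8\vartheta$. As $\EE[\sin Z]=0$, we conclude for small $\vartheta$ that
\[
d_W(W,Z)\geq|\EE[\sin W]|\geq e^{-1/2}\sin(\gamma/3)-C\vartheta\beta\geq c\beta.\qedhere
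\]
\end{proof}

\section{Proofs of Theorems \ref{thm:norms} and \ref{thm:lp}}\label{sec:proof}

\subsection{Reduction to a ratio of volumes}

Let $Y_1,Y_2,Y_3$ be independent and uniform on $K$. For $k\leq3$ and $t_1,\ldots,t_k\geq0$ define
\[
I_k(t_1,\ldots,t_k):=\frac{1}{V_d(K)}\,\EE\,V_d\Big(\bigcap_{j=1}^k(K-t_jY_j)\Big)=\frac1{V_d(K)}\int\prod_{j=1}^k\PP(x+t_jY_j\in K)\,\dint x.
\]
We abbreviate $I_k(t):=I_k(t,\ldots,t)$ and $I_k:=I_k(\eps)$. The quantity that governs the rate is
\[
\varrho=\varrho(\delta,K):=\frac{I_3}{I_2^{3/2}}.
\]

\begin{lemma}\label{lem:I}
The function $I_k(t_1,\ldots,t_k)$ is non-increasing in each variable, and
\begin{equation}\label{eq:Lip}
I_k(s)\leq e^{2(t-s)d}I_k(t),\qquad0\leq s\leq t\leq1/2.
\end{equation}
If $\delta\leq1$, then $e^{-\delta d}\leq I_3\leq I_2\leq I_1=1$, and hence $\varrho\leq e^{\delta d/2}$.
\end{lemma}

\begin{proof}
By Pr\'ekopa's theorem, $y\mapsto\int{\bf 1}\{x+y\in K\}\prod_{j\geq2}\PP(x+t_jY_j\in K)\,\dint x$ is log-concave, and it is even. Evaluating it at $t_1Y_1$ proves monotonicity in $t_1$, and the other variables are symmetric.

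Put $u:=(1-t)/(1-s)$. If $y\in K$ and $x+sy\in K$, then $ux+ty=u(x+sy)+(1-u)y\in K$. Thus $I_k(t)\geq u^dI_k(s)$, and \eqref{eq:Lip} follows from $1/u\leq1+2(t-s)$. For the last assertion take $s=0$ and $t=\eps$.
\end{proof}

\begin{lemma}\label{lem:red}
For all $\lambda,\delta$ and $K$,
\begin{equation}\label{eq:upper}
\Delta(\lambda,\delta,K)\leq\big(20D^{-1/2}+7\varrho\big)N^{-1/2}.
\end{equation}
If $\delta$ is below a suitable absolute constant, then
\begin{equation}\label{eq:lower}
\Delta\geq c\,I_2^{1/2}r\quad\text{if }ND\geq C,\qquad\qquad\Delta\geq c\,\varrho\,r\quad\text{if }D\geq e^{\delta d},
\end{equation}
and
\begin{equation}\label{eq:best}
c\max\{1,\varrho\}\leq\cC(\delta,K)\leq20+7\varrho.
\end{equation}
\end{lemma}

\begin{proof}
For the kernel of $\cE$, the substitution $y=x+\delta z$ gives $A(x)=D\,\PP(x+\eps Y_1\in K)$. Hence $A\leq D$ and $a_k=ND^kI_k$. Now \eqref{eq:upper} follows from Proposition \ref{prop:U} and
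\[
\beta\leq\frac{a_1}{(a_1/2)^{3/2}}+\frac{a_3}{a_2^{3/2}}=2^{3/2}(ND)^{-1/2}+\varrho N^{-1/2}.
\]
Since $\sigma^2\geq ND/2$, we also have
\begin{equation}\label{eq:theta}
\vartheta\leq\sqrt2\,\big((ND)^{-1/2}+\delta^{d/2}\big).
\end{equation}
So $\Delta\geq c\beta$ if $\delta$ is small and $ND$ is large. The latter is automatic for $D\geq1$, because then $ND\geq\delta^{-d}$.

It remains to bound $\beta$ from below. By the Cauchy--Schwarz inequality, $a_1(a_1+a_3)\geq a_1^2+a_2^2\geq\sigma^4/2$. Therefore
\[
\beta\geq\frac{\sigma}{2a_1}=\frac12\Big(\frac1{2ND}+\frac{I_2}N\Big)^{1/2}\geq\frac13I_2^{1/2}r.
\]
If $D\geq e^{\delta d}$, then $a_1\leq a_2$ by Lemma \ref{lem:I}, and $\beta\geq a_3/(3a_2/2)^{3/2}\geq\varrho r/2$. If $D=1$, then $\beta\geq N/(3N/2)^{3/2}\geq r/2$. These estimates prove \eqref{eq:lower} and \eqref{eq:best}.
\end{proof}

For the cube everything is explicit. Let $y_1,\ldots,y_k\in Q$, and let $w_i$ be the largest minus the smallest of their $i$-th coordinates. For $\eps\leq1$,
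\begin{equation}\label{eq:box}
V_d\Big(\bigcap_{j=1}^k(Q-\eps y_j)\Big)=V_d(Q)\prod_{i=1}^d\Big(1-\frac{\eps w_i}2\Big).
\end{equation}
For independent uniform points, $w_i$ has mean $2(k-1)/(k+1)$. Thus
\begin{equation}\label{eq:cube}
I_k=\Big(1-\eps\,\frac{k-1}{k+1}\Big)^d,\qquad\varrho(\delta,Q)=\bigg(\frac{1-\eps/2}{(1-\eps/3)^{3/2}}\bigg)^d\leq1,
\end{equation}
the last step being Bernoulli's inequality. The terms of order $\eps d$ cancel in $\log\varrho(\delta,Q)$.

\subsection{The $\ell_p$-balls}

Let $K=\BB_p^d$ with $1\leq p<\infty$, and let $k\in\{2,3\}$. Take independent $S_1,S_2,S_3$ with density $\varphi_p$ and define
\[
g:=\varphi_p^{1/k},\qquad g_j:=g(\,\cdot+\eps S_j),\qquad m_k(\eps):=\EE\int_\RR g_1(x)\cdots g_k(x)\,\dint x.
\]
We have $0<g\leq1$ and $|g'(x)|=\frac pk|x|^{p-1}g(x)$. Moreover, $\|g'\|_{L^1}\leq2$, and $g'$ is monotone on each of at most four intervals that partition $\RR\setminus\{0\}$. Consequently,
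\begin{equation}\label{eq:g}
\|g'\|_{L^\infty}\leq Cp,\qquad\|g'\|_{L^2}^2\leq Cp,\qquad g'\text{ has total variation at most }Cp.
\end{equation}
The next lemma reduces $I_k$ to the one-dimensional quantity $m_k$. Its error term must depend on $\Theta=d\min\{p\delta^2,1/p\}$ alone, since $\Theta$ may diverge arbitrarily slowly.

\begin{lemma}\label{lem:tensor}
Let $\eps\leq1/4$ and $\eps':=\eps e^{4\eps/p}$. Then
\[
d\log m_k(\eps')-C\big(1+\sqrt\Theta\big)\leq\log I_k(\eps)\leq d\log m_k(\eps)+\log4.
\]
\end{lemma}

\begin{proof}
Let $R_0,\ldots,R_k$ be independent copies of the variable $R$ in \eqref{eq:rep}, independent of the $Y_j$, and put $X_j:=R_jY_j$. For any $\eps>0$ define
\[
M_k(\eps):=c_p^{-d}\,\EE\int_{\RR^d}\exp\Big(-\max_{j\leq k}\|x+\eps X_j\|_p^p\Big)\,\dint x.
\]
The integral equals $\int_0^\infty e^{-t}t^{d/p}V_d\big(\bigcap_j(K-t^{-1/p}\eps X_j)\big)\,\dint t$, so
\[
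M_k(\eps)=\EE\,I_k(\eps R_1/R_0,\ldots,\eps R_k/R_0).
\]
With probability $1/(k+1)$, the variable $R_0$ is the largest of $R_0,\ldots,R_k$. Lemma \ref{lem:I} therefore gives
\begin{equation}\label{eq:MI1}
I_k(\eps)\leq4M_k(\eps)\qquad\text{for all }\eps>0.
\end{equation}

For the converse let $\eps\leq1/4$ and $s:=\eps'\min_{j\geq1}R_j/R_0$. By Lemma \ref{lem:I} and the inequality $\eps-s\leq\eps\log(\eps/s)$,
\[
M_k(\eps')\leq\EE[I_k(s)]\leq I_k(\eps)\Big(1+\EE\big[(\eps/s)^{2\eps d}\big]\Big)\leq I_k(\eps)\Big(1+ke^{-8\eps^2d/p}\,\EE\big[(R_0/R_1)^{2\eps d}\big]\Big).
\]
Put $n:=d/p$. Since $(\log\Gamma)''(x)\leq1/(x-1)$ for $x>1$, we have
\[
\EE\big[(R_0/R_1)^{2\eps d}\big]=\frac{\Gamma(1+n+2\eps n)\,\Gamma(1+n-2\eps n)}{\Gamma(1+n)^2}\leq\exp\Big(\frac{4\eps^2n^2}{n(1-2\eps)}\Big)\leq e^{8\eps^2n}.
\]
Hence
\begin{equation}\label{eq:MI2}
M_k(\eps')\leq4I_k(\eps).
\end{equation}

As $\eps'\leq e\eps\leq1$, the lemma follows from \eqref{eq:MI1} and \eqref{eq:MI2} once we show, for all $\eps\leq1$, that
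\begin{equation}\label{eq:Mm}
m_k(\eps)^d\exp\Big(-C\sqrt{d\min\{p\eps^2,1/p\}}\Big)\leq M_k(\eps)\leq m_k(\eps)^d.
\end{equation}
Let $T_j:=\|x+\eps X_j\|_p^p$ and let $\overline T$ be the average of $T_1,\ldots,T_k$. Consider the probability measure $\PP^*:=(c_pm_k)^{-d}e^{-\overline T}\,\dint x\,\dint\PP$. Then
\[
M_k=m_k^d\,\EE^*\exp\Big(\overline T-\max_jT_j\Big),
\]
which gives the upper bound in \eqref{eq:Mm}. Applied with $d=1$, this bound together with \eqref{eq:MI1} and \eqref{eq:cube} shows that $m_k\geq1/8$.

By Jensen's inequality and exchangeability, $M_k\geq m_k^d\exp(-3\,\EE^*|T_1-T_2|)$. Under $\PP^*$, the difference $T_1-T_2$ is a sum of $d$ independent symmetric variables. Each has variance $m_k^{-1}\EE\int J\,\dint x$, where
\[
J:=\big(|x+\eps S_1|^p-|x+\eps S_2|^p\big)^2g_1\cdots g_k.
\]
Since the geometric mean is at most the logarithmic mean,
\[
J\leq k^2(\log g_1-\log g_2)^2g_1g_2\leq k^2(g_1-g_2)^2.
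\]
By \eqref{eq:g}, this gives $\EE\int J\,\dint x\leq k^2\eps^2\,\EE[(S_1-S_2)^2]\,\|g'\|_{L^2}^2\leq Cp\eps^2$. On the other hand,
\[
J\leq|x+\eps S_1|^{2p}g_1+|x+\eps S_2|^{2p}g_2,\qquad\int|x|^{2p}g(x)\,\dint x\leq\frac2p\,k^{2+1/p}\,\Gamma\Big(2+\frac1p\Big)\leq\frac Cp.
\]
So $\EE^*[(T_1-T_2)^2]\leq Cd\min\{p\eps^2,1/p\}$, and \eqref{eq:Mm} follows.
\end{proof}

We now expand $m_k$. For $\tau\geq0$ put
\[
L_k(\tau):=\EE\log\Big(\frac1k\sum_{j=1}^ke^{\tau U_j}\Big).
\]
This function is $1$-Lipschitz with $L_k(0)=0$. Comparing the average with the maximum gives $L_k(\tau)=\tau\frac{k-1}{k+1}+O(1)$.

\begin{lemma}\label{lem:1d}
Let $\eps\to0$, let $p\in[1,\infty)$ vary with $\eps$, and put $\tau:=p\eps$.
\begin{itemize}
\item[(a)] If $\tau\to0$, then $\displaystyle\log m_k(\eps)=-(1+o(1))\,\frac{k-1}{2k}\,\alpha_p\eps^2$.
\item[(b)] If $p\to\infty$, then $\displaystyle\log m_k(\eps)=-\frac{L_k(\tau)}p-\frac{\eps^2}2\Big(\frac{k-1}{k+1}\Big)^2+o\Big(\frac1p+\eps^2\Big)$.
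\end{itemize}
\end{lemma}

\begin{proof}
(a) We use $\int g_j^k\,\dint x=1$ and the identities
\[
\frac{a^2+b^2}2-ab=\frac{(a-b)^2}2,\qquad\frac{a^3+b^3+c^3}3-abc=\frac{a+b+c}6\big[(a-b)^2+(b-c)^2+(c-a)^2\big].
\]
By exchangeability they give
\[
1-m_k=\frac12\,\EE\int\omega\,(g_1-g_2)^2\,\dint x,
\]
where $\omega=1$ if $k=2$ and $\omega=g_1+g_2+g_3$ if $k=3$. Put $\omega_0:=1$ and $\omega_0:=3g$, respectively. By \eqref{eq:g}, $|\omega-\omega_0|\leq C\tau\sum_j|S_j|$, so replacing $\omega$ by $\omega_0$ costs $O(\tau p\eps^2)$.

Again by \eqref{eq:g}, $\|g'(\cdot+y)-g'\|_{L^2}^2\leq2\|g'\|_{L^\infty}\|g'(\cdot+y)-g'\|_{L^1}\leq Cp^2|y|$. Integrating, we get
\[
\|g(\cdot+y)-g-yg'\|_{L^2}\leq Cp|y|^{3/2}.
\]
Thus replacing $g_1-g_2$ by $\eps(S_1-S_2)g'$ costs $O(p\eps^{3/2}\cdot\sqrt p\,\eps)=O(\sqrt\tau\,p\eps^2)$. What remains is
\[
\eps^2\,\EE[S_1^2]\int\omega_0\,(g')^2\,\dint x=\frac{k-1}{2k}\,\eps^2\,\EE[S_1^2]\,p^2\,\EE|S_1|^{2p-2}=\frac{k-1}{2k}\,\alpha_p\eps^2.
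\]
Since $\alpha_p$ is of order $p$ and $p\eps^2\to0$, this proves (a).

(b) For $y\in\RR^k$ let
\[
H(y):=\int_\RR\exp\Big(-\frac1k\sum_j|x+y_j|^p\Big)\,\dint x,\qquad\ell(y):=\log\Big(\frac1k\sum_je^{py_j}\Big).
\]
We claim that, uniformly in $y\in[-\frac12,\frac12]^k$,
\begin{equation}\label{eq:H}
H(y)=c_p-\frac{\ell(y)+\ell(-y)+o(1)}p.
\end{equation}
Consider the part of the integral over $x>0$. There we may replace $|x+y_j|$ by $(x+y_j)_+$, at a cost of at most $2^{-p}$. Put $y^*:=\max_jy_j$ and $t_j:=p(y^*-y_j)\geq0$. After the substitution $x=1-y^*+u/p$, this part becomes
\[
1-y^*+\frac1p\int_{-p(1-y^*)}^\infty\bigg[\exp\Big(-\frac1k\sum_j\Big(1+\frac{u-t_j}p\Big)_+^p\Big)-{\bf 1}\{u<0\}\bigg]\dint u.
\]
For fixed $u$, the difference $(1+(u-t)/p)_+^p-e^{u-t}$ tends to zero uniformly in $t\geq0$. The integrand is bounded in absolute value by $e^u$ for $u<0$, and by $e^{-u/k}$ for $u>0$ because one of the $t_j$ vanishes. Let $a:=\frac1k\sum_je^{-t_j}\in[\frac1k,1]$. By dominated convergence, the last integral equals
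\[
\int_\RR\big[\exp(-ae^u)-{\bf 1}\{u<0\}\big]\,\dint u+o(1)=\Gamma'(1)-\log a+o(1),
\]
uniformly in $y$. As $\log a=\ell(y)-py^*$, the part over $x>0$ is $1+(\Gamma'(1)-\ell(y)+o(1))/p$. The part over $x<0$ is the same with $-y$ in place of $y$. Since $H(0)=c_p$, we obtain \eqref{eq:H}.

Now take $y=\eps(S_1,\ldots,S_k)$, so that $m_k=\EE[H(y)]/c_p$. For $\eps\leq1/4$, the event $y\notin[-\frac12,\frac12]^k$ has probability at most $k\,\PP(|S_1|>2)\leq3\cdot2^{-p}$. We always have $0\leq H\leq c_p$, by H\"older's inequality, and $|\ell(\pm y)|/p\leq\eps\max_j|S_j|$. By the Cauchy--Schwarz inequality, this event contributes $o(1/p)$ to the expectations of $H(y)$ and $\ell(\pm y)/p$. Hence
\[
m_k=1-\frac{2}{c_p}\,\frac{\EE[\ell(y)]}p+o(1/p).
\]
By \eqref{eq:rep} with $d=1$ we may write $S_j=R_jU_j$, where
\[
\EE[(R_j-1)^2]=\frac{\Gamma(1+3/p)-2\Gamma(1+2/p)+\Gamma(1+1/p)}{\Gamma(1+1/p)}=O(p^{-2}).
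\]
Therefore $\EE[\ell(y)]=L_k(\tau)+O(\eps)$. Using $c_p=2+O(1/p)$ and $|L_k(\tau)|\leq p\eps$, we find
\[
1-m_k=\frac{L_k(\tau)}p+o(1/p)=\eps\,\frac{k-1}{k+1}+O(1/p).
\]
Finally, expand $\log m_k$ to second order in $1-m_k$, using the first expression in the linear term and the second in the higher-order terms.
\end{proof}

\begin{proposition}\label{prop:lp}
Let $\delta\to0$, and let $d\in\NN$ and $p\in[1,\infty)$ vary with $\delta$. Then
\[
\log\varrho(\delta,\BB_p^d)=O\big(1+\sqrt\Theta\big)+
\begin{cases}
(1+o(1))\,\dfrac{\alpha_pd\delta^2}{96}&\text{if }p\delta\to0,\\[3mm]
\dfrac dp\Big[G\Big(\dfrac{p\delta}2\Big)+o(1)-(1+o(1))\dfrac{p\delta^2}{96}\Big]&\text{if }p\to\infty.
\end{cases}
\]
The terms $o(1)$ are uniform in $d$.
\end{proposition}

\begin{proof}
We have $\eps'/\eps\to1$ and $p\eps'-p\eps=O(\eps^2)$. So the expansions of Lemma \ref{lem:1d}, which do not involve $d$, also hold with $m_k(\eps')$ on the left-hand side. Insert them into Lemma \ref{lem:tensor} and form $\log I_3-\frac32\log I_2$. Since
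\[
-\frac13+\frac32\cdot\frac14=\frac1{24},\qquad-\frac12\Big(\frac14-\frac32\cdot\frac19\Big)=-\frac1{24},\qquad\frac{\eps^2}{24}=\frac{\delta^2}{96},
\]
it only remains to check that $\frac32L_2-L_3=G$.

Write $(a,b,c):=(e^{\tau U_1},e^{\tau U_2},e^{\tau U_3})$. This vector has the same law as $(1/a,1/b,1/c)$, and $\EE\log(abc)=0$. Hence $L_3(\tau)=\EE\log\frac{a+b+c}3=\EE\log\frac{ab+bc+ca}3$, and
\[
3L_2(\tau)-2L_3(\tau)=\EE\log\frac{9\,(a+b)(b+c)(c+a)}{8\,(a+b+c)(ab+bc+ca)}.
\]
The right-hand side is $2G(\tau)$, because $(a+b)(b+c)(c+a)=(a+b+c)(ab+bc+ca)-abc$ and
\[
\frac{(a+b+c)(ab+bc+ca)}{abc}=3+2\sum_{i<j}\cosh(\tau(U_i-U_j)).\qedhere
\]
\end{proof}

\subsection{The truncated cube}

The body $K_-$ arises from the cube by discarding the points with too many coordinates near $\pm1$. For large $\delta d$ this removes most of the volume of $Q$, but it keeps a fixed fraction of the mean volume of the intersection of two translates.

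\begin{lemma}\label{lem:minus}
If $\delta\leq1/1600$, then $\varrho(\delta,K_-)\leq216\,e^{-\delta d/800}$ for all $d\in\NN$.
\end{lemma}

\begin{proof}
Put $\chi(s):=(|s|-1+\eps)_+/\eps$, so that
\[
K:=K_-=\Big\{x\in Q:\sum_i\chi(x_i)\leq\tfrac25\eps d\Big\}.
\]
This is a convex body, invariant under sign changes of the coordinates. Let $v:=V_d(K)/V_d(Q)$. We have $\EE[\chi(U_1)]=\eps/2$ and $\EE[\chi(U_1)^2]=\eps/3$. By Markov's inequality and $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, it follows that $v\leq\exp\big(\eps d\,(\frac{2t}5-\frac t2+\frac{t^2}6)\big)$ for all $t>0$. The choice $t=3/10$ gives
\begin{equation}\label{eq:v}
v\leq e^{-3\eps d/200}.
\end{equation}

We first bound $I_3$ from above. Write $\EE_K$ and $\EE_Q$ for expectations with $Y_1,Y_2,Y_3$ independent and uniform on $K$ and on $Q$, respectively. Let $\Phi:=\exp(-\frac\eps2\sum_iw_i)$, with $w_i$ as in \eqref{eq:box} for $k=3$. Since $K\subset Q$,
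\[
I_3\leq v^{-1}\EE_K[\Phi]\leq v^{-1}\big(\EE_K[\Phi^{12}]\big)^{1/12}\leq v^{-1}\big(v^{-3}\,\EE_Q[\Phi^{12}]\big)^{1/12}.
\]
Under $\EE_Q$ the $w_i\in[0,2]$ are independent with mean $1$, so $\EE_Q[e^{-6\eps w_i}]\leq\exp(-6\eps+36\eps^2)$. Thus
\begin{equation}\label{eq:I3}
I_3\leq v^{-5/4}\exp(-\eps d/2+3\eps^2d).
\end{equation}

Next we bound $I_2$ from below. Let $Y$ be uniform on $K$ or on $Q$. The function
\[
y\mapsto\EE\,V_d\big((K-\eps y)\cap(K-\eps Y)\big)
\]
is log-concave by Pr\'ekopa's theorem and invariant under sign changes. It is therefore non-increasing in each $|y_i|$, and so is the indicator function of $K$. Applying Harris' inequality first to $Y_1$ and then to $Y_2$, we get
\[
I_2\geq\frac1{V_d(K)}\,\EE_Q\,V_d\big((K-\eps Y_1)\cap(K-\eps Y_2)\big)=v^{-1}\Big(1-\frac\eps3\Big)^d\,\PP^*(X_1\in K,\ X_2\in K).
\]
Here $\PP^*$ is the uniform distribution on the set of all $(x,y_1,y_2)\in\RR^d\times Q^2$ for which both $X_j:=x+\eps y_j$ lie in $Q$, and the normalization comes from \eqref{eq:cube}.

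Under $\PP^*$, each coordinate of $X_1$ has density $\frac12(1-\eps/3)^{-1}\,\PP(|s+\eps(U_2-U_1)|\leq1)$ at $s\in[-1,1]$. If $\chi(s)=u\in(0,1]$, this probability equals $1-(1+u)^2/8$. Hence
\[
\EE^*\sum_i\chi(X_{1,i})=\frac{\eps d}{1-\eps/3}\int_0^1u\Big(1-\frac{(1+u)^2}8\Big)\dint u=\frac{31}{96}\,\frac{\eps d}{1-\eps/3}\leq\frac{\eps d}3.
\]
Markov's inequality yields $\PP^*(X_1\in K)\geq1/6$. Given $x$, the vectors $X_1$ and $X_2$ are independent and identically distributed, so $\PP^*(X_1\in K,X_2\in K)\geq1/36$ by Jensen's inequality. Thus
\begin{equation}\label{eq:I2}
I_2\geq\frac1{36\,v}\exp(-\eps d/3-\eps^2d/9).
\end{equation}
Combining \eqref{eq:v}, \eqref{eq:I3} and \eqref{eq:I2}, and using $4\eps\leq1/800$, we obtain
\[
\varrho\leq216\,v^{1/4}e^{4\eps^2d}\leq216\,e^{-\eps d/400}.\qedhere
\]
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:norms}]
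Part (a) follows from \eqref{eq:upper}, the first bound in \eqref{eq:lower} and Lemma \ref{lem:I}.

For $K_+$ we apply Proposition \ref{prop:lp} with $p=1/\delta$, for which $\Theta=\delta d$. It gives
\[
\log\varrho(\delta,K_+)=\big(G(1/2)+o(1)\big)\,\delta d+O\big(1+\sqrt{\delta d}\big),
\]
as $\delta\to0$, uniformly in $d$. Since $G(1/2)>0$, we have $\varrho(\delta,K_+)\geq ce^{c\delta d}$ for all $d$ and all $\delta$ below an absolute constant. The second bound in \eqref{eq:lower} proves the claim for $K_+$.

For $K_-$, the assumption $D\geq e^{\delta d}$ gives $r=N^{-1/2}$. By \eqref{eq:upper} and Lemma \ref{lem:minus},
\[
\Delta(\lambda,\delta,K_-)\leq\big(20e^{-\delta d/2}+1512\,e^{-\delta d/800}\big)\,r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
The statement about the cube follows from \eqref{eq:upper} and \eqref{eq:cube}. For $p<\infty$ and large $d$, \eqref{eq:best} gives $\log\cC=(\log\varrho)_++O(1)$. Passing to subsequences, we may assume that $p\delta$ converges in $[0,\infty]$.

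Suppose that $p\delta\to0$. Then $p\delta^2\to0$ and eventually $\Theta=dp\delta^2$, so Proposition \ref{prop:lp} reads
\[
\log\varrho=(1+o(1))\,\frac{\alpha_p}{96\,p}\,\Theta+O\big(1+\sqrt\Theta\big).
\]
This proves (a) and (b) in this case.

Otherwise $p\to\infty$, and $\Theta$ is of exact order $d/p$. Proposition \ref{prop:lp} now gives
\[
\log\varrho=\frac dp\,B_d+O\big(1+\sqrt{d/p}\big),\qquad B_d=G\Big(\frac{p\delta}2\Big)+o(1)-(1+o(1))\,\frac{p\delta^2}{96}.
\]
Recall that $G\leq G(\infty)=\kappa_*/96$. If $\Theta$ is bounded, then $\log\varrho$ is therefore bounded from above. If $\liminf p\delta^2>\kappa_*$, then $\limsup B_d<0$, and again $\log\varrho$ is bounded from above. This proves (a).

Under the assumptions of (b), $B_d$ is bounded and it suffices to show that $\liminf B_d>0$. If $p\delta\to2\tau\in(0,\infty)$, then $p\delta^2\to0$ and $B_d\to G(\tau)>0$. If $p\delta\to\infty$, then $B_d=(\kappa_*-p\delta^2)/96+o(1)$, which has a positive limit inferior.
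\end{proof}

\begin{remark}\label{rem:var}
Proposition \ref{prop:U} and \eqref{eq:theta} give $\Delta\leq20\big((ND)^{-1/2}+\delta^{d/2}\big)$ for every norm. So asymptotic normality holds whenever $ND\to\infty$ and $\delta^d\to0$.

The validity of \eqref{eq:GT} is also a different question from the order of the variance $\sigma^2=ND/2+ND^2I_2$. The proof in \cite{GT} keeps $I_2$ bounded away from zero. For the cube, $I_2=(1-\delta/6)^d$ tends to zero as soon as $\delta\leq2$ and $\delta d\to\infty$, and yet \eqref{eq:GT} continues to hold.
\end{remark}

\end{document}
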